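# Universal Scaling of the Catapult under Momentum: Adiabatic Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rate slightly above the stability threshold throws gradient descent out of a minimum and into a flatter one. Momentum is observed to enlarge this catapult, but the size of the effect and the range of learning rates for which it ends in convergence have been open. We determine the first asymptotically for a wide class of smooth losses, and the second up to a constant factor in the standard wide network model of the catapult. Let $\mu$ be the momentum, and let $\delta$ be the amount by which learning rate times sharpness exceeds $2(1+\mu)$. The resulting drop in this product follows a scaling law that does not depend on the loss. It is $2\delta$, as without momentum, when $\delta\ll(1-\mu)^2$, and it is $C_*\delta^{5/3}(1-\mu)^{-4/3}$ when $(1-\mu)^2\ll\delta\ll(1-\mu)^{4/5}$. In the wide network, an overshoot of order $(1-\mu)^{4/5}$ can remove any given fraction of the sharpness, and a larger multiple causes divergence with a probability that does not vanish with the width. The catapult phase, which spans a factor of two in learning rate without momentum, thus shrinks to relative width $\Theta((1-\mu)^{4/5})$.

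## 1 Introduction

Neural networks are often trained with learning rates that classical optimization theory would reject. Explanations of this practice are most useful when they do not depend on the architecture, and several are available for plain gradient descent. Lewkowycz et al. [1] found a catapult phase, in which the loss first grows, the curvature then falls, and training converges. Damian et al. [2] traced the fall in curvature to the cubic term of the loss, a mechanism shared by very different models.

There is no comparable theory for the momentum methods used in practice. Their linear stability threshold is classical [3]. It has been evaluated for wide random networks [4] and observed during training [5]. Beyond it, Phunyaphibarn et al. [6] reported catapults far larger than those of gradient descent. Two questions remain: how large is the catapult under momentum, and how far above the threshold can the learning rate be set?

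This study answers them by identifying an adiabatic invariant that the instability creates and that keeps flattening the model after stability is restored.

### 1.1 Main results

First, we obtain the drop in sharpness near any nondegenerate manifold of minima, uniformly over $\mu\in[0,1)$ (Theorem 2). It is governed by one universal function of $(1-\mu)/\sqrt\delta$. Momentum has no leading-order effect when $\delta\ll(1-\mu)^2$, whereas above this scale *the drop grows as the $5/3$ power of the overshoot*. Deep networks with positively correlated gradients generically satisfy the assumptions (Proposition 3).

Second, we follow the catapult beyond the local regime in the wide network of [1]. An overshoot of order $(1-\mu)^{4/5}$ reduces the sharpness by a factor that we compute and that takes every value in $(0,1)$ (Theorem 4). At the same order, *training begins to diverge* (Theorem 5). This gives the order of the width of the catapult phase (Corollary 6).

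### 1.2 Related works

The closest work is [6]. It proposed that momentum prolongs the self-stabilization of [2], and supported this with experiments and an analysis of a toy loss. As far as we know, the dependence of the drop on $\delta$ and $\mu$ has not been determined even for that loss, nor has the maximal learning rate. Other catapult analyses treat plain or stochastic gradient descent [7–10].

Our proofs use several existing ideas. The cubic feedback is that of [2], and our overdamped limit is their two-variable system without progressive sharpening. Coordinates adapted to a manifold of minima were used for gradient descent in [11, 12]. The force that a fast oscillation exerts through its adiabatic invariant is classical in mechanics [13]. The scattering calculation for a frequency passing through zero is known from parametric resonance [14].

## 2 Preliminaries

### 2.1 Momentum method

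For a sequence $z_t$, write $\dot z_t=z_t-z_{t-1}$ and $\mathcal Dz_t=\dot z_{t+1}-\mu\dot z_t$. The heavy-ball method is
$$\mathcal D\theta_t=-\eta\nabla L(\theta_t),\qquad \theta_{-1}=\theta_0. \tag{1}$$
We put $\varepsilon=1-\mu\in(0,1]$. The *sharpness* $\lambda$ of a minimum is the largest eigenvalue of its Hessian. The minimum is linearly unstable when $\eta\lambda>2(1+\mu)$.

### 2.2 Loss landscape

**Assumption 1.** *The loss $L$ is smooth near a minimum $\theta^*$. The nearby minima form a smooth manifold $\Gamma$, and the Hessian is positive definite on its normal spaces. The eigenvalue $\lambda(\theta^*)$ is simple, and the gradient $g$ of $\lambda$ along $\Gamma$ is nonzero at $\theta^*$.*

Fix a unit normal vector $\hat n$ at $\theta^*$ that is not orthogonal to the top eigenvector. We take
$$\eta\lambda(\theta^*)=2(1+\mu)+\delta,\qquad \theta_0=\theta^*+\varrho\hat n,\qquad 0<\varrho\le\delta^3, \tag{2}$$
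and call $\delta>0$ the *overshoot*.

### 2.3 Wide network model

The model of [1] is a two-layer linear network trained on one example with input $1$ and target $0$. Thus $f=\mathbf w_1\cdot\mathbf w_2/\sqrt M$ and $L=f^2/2$, where $\mathbf w_1,\mathbf w_2\in\mathbb R^M$ initially have independent standard Gaussian entries. At a minimum the sharpness equals $|\nabla f|^2$. The initial value $\lambda_0$ of this quantity tends to $2$ as $M\to\infty$, so here we define $\delta$ by $2\eta=2(1+\mu)+\delta$.

Under (1), each of $\mathbf w_1\pm\mathbf w_2$ stays on a fixed line. Let $P_\pm$ be their signed lengths, and put $u,v=\sqrt{\eta/M}\,(P_+\pm P_-)/2$. Then, exactly,
$$\mathcal Du=-uv^2,\qquad \mathcal Dv=-u^2v, \tag{3}$$
with $uv=\eta f/\sqrt M$ and $u^2+v^2=\eta|\nabla f|^2$. Initially, $u_0^2=2\eta+O_P(M^{-1/2})$, and $\sqrt M\,v_0$ converges in law to a nondegenerate Gaussian.

### 2.4 Macroscopic equations

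The escape from the minimum will be described by
$$W''+\kappa W'=(1-X)W,\qquad X''+\kappa X'=W^2,\qquad \kappa\ge0. \tag{4}$$
The origin has exactly one unstable direction. Up to a time shift and the sign of $W$, there is therefore one nonzero solution that decays exponentially as $s\to-\infty$. We always mean this solution.

The subsequent drift will be described by
$$Y(s)=\int_0^s\frac{e^{-s'}-e^{-s}}{2\sqrt{\tilde Y(s')(1-d\tilde Y(s')/16)}}\,ds',\qquad \tilde Y=\min(Y,8/d), \tag{5}$$
where $d\ge0$ is a parameter. For $d=0$ this is $Y''+Y'=e^{-s}/(2\sqrt Y)$ with zero initial data.

**Lemma 1.**

(a) *For $\kappa>0$, we have $W,W',X'\to0$ and $X\to\Phi(\kappa)\in(1,\infty)$ as $s\to\infty$.*

(b) *For $\kappa=0$, the quantity $(W'^2+(X-1)W^2)/\sqrt{X-1}$ has a limit $I_*\in(0,\infty)$. Moreover, $X\sim(9I_*/8)^{2/3}s^{4/3}$ and $X'\sim4X/(3s)$.*

(c) *Equation (5) has a unique solution $Y_d\asymp\min(s,1)^{4/3}$. The value $Y_d(\infty)$ is continuous in $d$, and $dY_d(\infty)\to\infty$ as $d\to\infty$.*

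All proofs are in the Supplementary Materials.

## 3 Fundamental scaling law

### 3.1 Size of the catapult

**Theorem 2.** *Suppose that Assumption 1 and (2) hold. Let $\delta\to0$, with $\mu\in[0,1)$ varying in any way such that $\delta/\varepsilon^{4/5}\to0$. Then, eventually, $\theta_t$ converges to a point $\theta_\infty\in\Gamma$, and*
$$\Delta:=\eta\big(\lambda(\theta^*)-\lambda(\theta_\infty)\big)=(1+o(1))\,\delta\,\Phi(\varepsilon/\sqrt\delta).$$
*The function $\Phi$ is continuous, $\Phi(\infty)=2$, and $\Phi(\kappa)\sim C_*\kappa^{-4/3}$ as $\kappa\to0$, where $C_*=I_*^{2/3}Y_0(\infty)$. In particular,*
$$\Delta\sim\begin{cases}2\delta,&\delta\ll\varepsilon^2,\\ C_*\,\delta^{5/3}\varepsilon^{-4/3},&\varepsilon^2\ll\delta\ll\varepsilon^{4/5}.\end{cases}$$

The limit contains no property of the loss and does not depend on $\varrho$. In the first regime, the sharpness is reflected across the threshold. In the second, the escape creates an oscillation with adiabatic invariant $I=I_*\delta^{5/2}$. When $\eta\lambda$ has dropped by $x$, this oscillation pushes it further with force $I/(2\sqrt x)$, for about $1/\varepsilon$ steps. The balance $x^{3/2}\asymp I/\varepsilon^2$ explains the exponents. The proof in Supplementary Material A.5 thereby makes the prolongation hypothesis of [6] quantitative.

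### 3.2 Deep networks

Consider a fully connected network of any depth with biases, a scalar linear output, and a smooth activation with $\phi'>0$, such as tanh or softplus. Take $n$ inputs $\mathbf x_i$, and let the last hidden layer have more than $n$ units. Draw $\theta^*$ from any density, and let $L(\theta)=\frac1{2n}\sum_i(f_\theta(\mathbf x_i)-f_{\theta^*}(\mathbf x_i))^2$.

**Proposition 3.** *Assumption 1 holds almost surely on the event that the Gram matrix $\big(\nabla f_{\theta^*}(\mathbf x_i)\cdot\nabla f_{\theta^*}(\mathbf x_j)\big)_{ij}$ is nonsingular and has positive entries.*

For wide Gaussian networks on Gaussian inputs, the mean field calculation of Karakida et al. [4] gives a normalized Gram matrix with one constant $k_1$ on the diagonal and another constant $k_2$ off it. Its gradient independence assumption is justified in [15]. The event in the proposition is therefore typical at large width whenever $k_1>k_2>0$.

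## 4 Connections to learning rates in wide networks

Theorem 2 stops at $\delta\asymp\varepsilon^{4/5}$, where the parameters travel a distance of order one. We now treat this scale in the model of Section 2.3.

### 4.1 Large catapults

For $b>0$, put $d(b)=I_*^{2/3}b^{5/3}$. Let $b_c\in(0,\infty)$ be the smallest $b$ for which $dY_d(\infty)=8$.

**Theorem 4.** *Let $\mu\to1$, $\delta/\varepsilon^{4/5}\to b\in(0,b_c)$ and $M\ge\delta^{-8}$. With probability tending to one, training converges to a global minimum. Its sharpness $\lambda_\infty$ satisfies, in probability,*
$$\frac{\lambda_\infty}{\lambda_0}\to\Big(1-\frac{dY_d(\infty)}8\Big)^2,\qquad d=d(b).$$

This limit is continuous in $b$, tends to $1$ as $b\to0$, and tends to $0$ as $b\to b_c$. A vanishing overshoot can thus select an arbitrarily flat minimum. Without momentum, the same overshoot changes the sharpness by a vanishing amount.

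### 4.2 Maximal learning rate

**Theorem 5.** *There is a constant $b_1$ with the following property. For every $b\ge b_1$ and every $\mu$ sufficiently close to $1$, the overshoot $\delta=b\varepsilon^{4/5}$ gives*
$$\liminf_{M\to\infty}\Pr\big(L(\theta_t)\to\infty\big)>0.$$

The divergence does not occur during the first loss spike. The parameters coast through the flattest point of the valley, where the oscillation can lose most of its invariant. They then climb the opposite side, and for suitable initializations they enter deep into the unstable region.

Let $\delta_{\max}(\mu)$ be the supremum of those $\bar\delta$ such that, for every $\delta\in(0,\bar\delta)$, training converges with probability tending to one as $M\to\infty$.

**Corollary 6.** *As $\mu\to1$,*
$$(b_c-o(1))(1-\mu)^{4/5}\le\delta_{\max}(\mu)\le b_1(1-\mu)^{4/5}.$$

For $\mu=0$, the catapult phase of this model is $2<\eta\lambda_0<4$ [1]. Momentum multiplies the lower end by $1+\mu$, and one might expect it to do the same to the upper end. The corollary shows that the two ends merge instead.

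## 5 Conclusion and discussion

We derived a universal law for the catapult under heavy-ball momentum and located two scales of the overshoot. Momentum starts to matter at $(1-\mu)^2$. At $(1-\mu)^{4/5}$, the catapult becomes macroscopic and, in the wide network, can diverge.

The results have limits. Theorem 2 concerns a fixed loss and a start close to a minimum, and we have not shown that its error is uniform in the width of a nonlinear network. Corollary 6 gives the exponent but not the constant. The probability in Theorem 5 is not quantified and may be small. It would be interesting to determine it, and to extend the analysis to mini-batch noise, warm-up and Nesterov momentum.

# Supplementary Materials

## A Proofs

### A.1 Lemma 1

Take $W>0$ initially and put $k=X-1$. We always have $X'>0$. While $X\le1$, $W$ is increasing, so $X$ eventually exceeds $1$. From then on, $k$ is positive and increasing.

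**(a)** The function $N=W^2+W'^2/k$ satisfies $N'\le-2\kappa W'^2/k$. Hence $N$ is bounded and $\int^\infty W'^2/k<\infty$. By (4),
$$W^2=-\Big(\frac{WW'+\kappa W^2/2}{k}\Big)'+\frac{W'^2}{k}-\Big(WW'+\frac{\kappa W^2}2\Big)\frac{k'}{k^2}.$$
Since $|WW'|\le N\sqrt k$, this gives $\int W^2<\infty$. The identity $X'+\kappa X=\int_{-\infty}^sW^2$ then shows that $X$ converges and $X'\to0$. Finally, $N$ is decreasing and integrable, so $N\to0$.

**(b)** Differentiation shows that $W'^2+kW^2=X'^2/2$. Thus $X''\le X'^2/(2k)$, which gives $k'\lesssim\sqrt k$. Also $k\to\infty$ by convexity. The function $A=k'/k^{3/2}$ therefore tends to zero, and $|A'|\lesssim k'/k^2$ is integrable. For $I=X'^2/(2\sqrt k)$ we have
$$(I+AWW'/2)'=A'WW'/2,\qquad |WW'|\le I/2.$$
Hence $\log I$ converges. Integrating $X'\sim\sqrt{2I_*}X^{1/4}$ gives the asymptotics.

**(c)** The right side of (5) preserves the class of functions comparable to $\min(s,1)^{4/3}$. The logarithm of its integrand is $\frac12$-Lipschitz in $\log Y$. It is therefore a $\frac12$-contraction for the complete metric $\sup|\log(Y/\hat Y)|$ of [16], on $(0,\infty)$ and on every initial interval. It depends continuously on $d$, and so does its fixed point. The denominator in (5) is at most $4/\sqrt d$, so $Y_d(\infty)\ge\sqrt d/4$. ∎

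### A.2 Reduction to two variables

In A.2–A.5 we consider an arbitrary sequence of parameters satisfying (2), with $\delta\to0$ and $\delta=O(\varepsilon^{4/5})$. It suffices to prove each limit along a subsequence, and this also gives uniformity in $\varrho$. Define $h>0$ by
$$h^2+\varepsilon h=\delta,$$
so that $\delta/2\le h\le\sqrt\delta$. We may assume that $\mu$ converges and that $h/(h+\varepsilon)\to m\in[0,1]$. System (3) is included: after division by $u_0$, it is (1) for the loss $u^2v^2/2$, with $\theta^*=(1,0)$ and learning rate $u_0^2$.

Parametrize $\Gamma$ by $p(u)$, with $p(0)=\theta^*$ and $Dp(0)$ an isometry. Write
$$\theta=p(u)+v\,e(u)+E(u)y,$$
where $e(u)$ is the top unit eigenvector and the columns of $E(u)$ complete it to a smooth orthonormal normal frame. The Hessian acts on $y$ by a symmetric matrix $B(u)$, and $B(0)$ has spectrum in $(0,\lambda(0))$. Put $x_t=\eta(\lambda(0)-\lambda(u_t))$.

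**Lemma 7.** *There are a constant $c_2$ and a quantity $r_t\asymp|\dot u_t|+|y_t|+|y_{t-1}|$ with the following property. Put*
$$w_t=(-1)^t\eta|g|\,(v_t+c_2v_t^2)/\sqrt2,\qquad a_t=|w_t|+|w_{t-1}|.$$
*While the iterates are in a small fixed neighborhood of $\theta^*$,*
$$\mathcal Dw=(\delta-x)w+O(R),\qquad \mathcal Dx=w^2+O(R),\qquad |\mathcal Du|\lesssim a^2+r^2, \tag{A.1}$$
*where $R=a|\dot w|+(|u|+\delta+a)a^2+ar+r^2$. If also $r_t\le c\varepsilon$, then*
$$r_{t+1}\le(1-c_1\varepsilon)r_t+Ca_t^2. \tag{A.2}$$
*Here $c,c_1>0$, and one may take $c_1=1/3$ when $\mu\to1$.*

*Proof.* Note that $a\asymp|v_t|+|v_{t-1}|$. The chart $\psi:\theta\mapsto(u,v,y)$ is affine on each normal fibre, so $D^2\psi$ vanishes on pairs of vectors along the fibre. Both $\dot\theta_t$ and $\dot\theta_{t+1}$ equal a vector normal at $p(u_t)$, of size $O(a+r)$, plus $O(r+a^2)$. Taylor's theorem gives
$$\mathcal D\psi(\theta_t)=-\eta D\psi\,\nabla L(\theta_t)+O(ar+r^2+a^3).$$
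Expand $\nabla L$ along the fibre. The tangential part of $\nabla^3L(\theta^*)[e,e]$ is $g$. For a suitable $c_2$ we obtain
$$\mathcal Du=-\tfrac\eta2v^2g+O(R),\qquad \mathcal Dv=-\eta\lambda(u)(v+c_2v^2)+O(R),$$
$$\mathcal Dy=-\eta B(u)y+O(a^2+r^2).$$
The second equation implies
$$v_{t+1}+v_t=-\mu(v_t+v_{t-1})+O\big((|u|+\delta+a)a+r^2\big).$$
Also $|v_t+v_{t-1}|\lesssim|\dot w|+a^2$. Hence $\mathcal D(v^2)=O(R)$, which gives the equation for $w$. The equation for $x$ follows from $\mathcal Dx=-\eta\nabla\lambda(u)\cdot\mathcal Du+O(|\dot u_t|^2+|\dot u_{t+1}|^2)$.

It remains to choose a norm for $(y_t,y_{t-1})$. If $\lim\mu<1$, the limiting linear recursion for $y$ has spectral radius below one, so it and all nearby recursions contract a fixed norm. If $\mu\to1$, use
$$\|(y,y')\|_u^2=|y|^2-y\cdot(1+\mu-\eta B(u))y'+\mu|y'|^2.$$
This form is uniformly positive definite, and the linear step with frozen $u$ multiplies it by exactly $\mu$. Updating $u$ changes it by a factor $1+O(|\dot u_{t+1}|)$.

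Set $r_t=|\dot u_t|+\|(y_t,y_{t-1})\|_{u_t}$. Then $r_{t+1}\le(1-c'\varepsilon)r_t+C(a_t^2+r_t^2)$, with $c'=1/2$ if $\mu\to1$. Absorbing $r_t^2$ gives (A.2). ∎

Initially $u_0=\dot u_0=0$, $w_{-1}=-w_0$ and $r_0\lesssim|w_0|\lesssim\delta^3$. We may assume $w_0>0$.

### A.3 Escape from the minimum

Consider the unstable solution of
$$mW''+(1-m)W'=(1-X)W,\qquad mX''+(1-m)X'=W^2. \tag{A.3}$$
For $m>0$, this is (4) with $\kappa=(1-m)/\sqrt m=\lim\varepsilon/\sqrt\delta$, after a change of time scale. For $m=0$, it gives $W^2=2X-X^2$, so $W\to0$ and $X\to2$.

**Lemma 8.** *There is a time $t_*$ such that $w_t>0$ for $0\le t\le t_*$ and the following holds. For each fixed $T$, uniformly over $t=t_*+\lfloor s/h\rfloor$ with $|s|\le T$,*
$$(w_t,x_t)/\delta\to(W,X)(s),\qquad |\dot w_t|+r_t=O(\delta h),\qquad |u_t|=O(\delta).$$
*If $m>0$, also $(\dot w_t,\dot x_t)/(\delta h)\to(W',X')(s)$.*

*Proof.* Let $t_*$ be the first time at which $w_t\ge\ell\delta$, for a small constant $\ell$. We show by induction that $\dot w_t\ge hw_t/4>0$ up to $t_*$.

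If this holds up to $t<t_*$, then $w_j\le(1-h/4)^{t-j}w_t$. Summing (A.2) and the bound on $\mathcal Du$ gives
$$r_t\le r_0+\frac{Cw_t^2}{h+\varepsilon}\lesssim w_t,\qquad |\dot u_t|\lesssim\frac{w_t^2}{h+\varepsilon},\qquad |u_t|\lesssim\frac{w_t^2}{\delta}. \tag{A.4}$$
The condition of (A.2) holds because $r_t\lesssim\delta^{3/2}=o(\varepsilon)$. Thus $R\lesssim w_t^2$, and $\mathcal Dw_t/w_t\in[\delta/2,2\delta]$ if $\ell$ is small. It follows that
$$\dot w_{t+1}/w_t\ge\mu h/4+\delta/2\ge h/4+h^2/2.$$
This implies $\dot w_{t+1}\ge hw_{t+1}/4$ and completes the induction.

Summing the upper bound on $\mathcal Dw$ gives $\dot w_{t+1}\le2w_0+Chw_t$. Hence $w_{t_*}\sim\ell\delta$ and $w_t\lesssim w_0(t+1)e^{Cht}$. Since $w_0/h\lesssim\delta^2$, we have $ht_*\to\infty$.

Now follow the orbit for $T/h$ further steps, stopping if $|w|$ or $|x|$ exceeds $K\delta$. Equations (A.1) and (A.2) give, in turn,
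$$r=O(\delta h),\qquad |u|=O(\delta),\qquad |\dot w|+|\dot x|=O(\delta h),\qquad R=o(\delta^2).$$
The interpolations of $(w,x)/\delta$ in $s$ are thus uniformly Lipschitz. We have $\mathcal Dz=(\dot z_{t+1}-\dot z_t)+\varepsilon\dot z_t$, with $h^2/\delta\to m$ and $\varepsilon h/\delta\to1-m$. Every limit therefore solves (A.3), first in the sense of distributions and then classically. If $m>0$, the scaled second differences are bounded, so the velocities converge too.

By the bounds before $t_*$, the limit and its derivative decay exponentially as $s\to-\infty$, and $W$ first reaches $\ell$ at $s=0$. This identifies the limit. Taking $K$ above its supremum on $(-\infty,T]$ shows that the stopping does not occur. ∎

### A.4 Discrete adiabatic invariant

On an interval of times starting at $t_0$, let a real sequence satisfy
$$q_{t+1}+q_{t-1}=2\cos\omega_t\,q_t+f_t,\qquad \omega_t\in(0,\pi).$$
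Put $\sigma_t=\sin\omega_t$ and
$$\zeta_t=\frac{q_t-e^{-i\omega_t}q_{t-1}}{\sqrt{\sigma_t}},\qquad I_t=|\zeta_t|^2,\qquad \gamma_t=\frac{|\dot\omega_{t+1}|}{\sigma_t}+\frac{|f_t|}{\sqrt{I_{t_0}\sigma_t}},$$
$$\Theta=\max_t\frac{|\dot\omega_{t+1}|}{\sigma_t^2}+\sum_t\Big(\frac{|\dot\omega_{t+1}-\dot\omega_t|}{\sigma_t^2}+\frac{\dot\omega_{t+1}^2}{\sigma_t^3}+\frac{|f_t|}{\sqrt{I_{t_0}\sigma_t}}\Big).$$
Note that $\sqrt{\sigma_t}\,q_{t-1}=\operatorname{Im}\zeta_t$ and $\sqrt{\sigma_t}\,q_t=\operatorname{Im}(e^{i\omega_t}\zeta_t)$.

**Lemma 9.** *If $\Theta$ is below a small absolute constant, then $|\log(I_t/I_{t_0})|\lesssim\Theta$ and $\zeta_{t+1}=e^{i\omega_t}\zeta_t(1+O(\gamma_t))$. For any weights $c_t$,*
$$\Big|\sum_tc_t\Big(\frac{2\sigma_tq_t^2}{I_t}-1\Big)\Big|\lesssim\max_t\frac{|c_t|}{\sigma_t}+\sum_t\frac{|\dot c_{t+1}|+|c_t|\gamma_t}{\sigma_t}. \tag{A.5}$$
*If $f=0$, the number of sign changes of $q$ is $\pi^{-1}\sum_t\omega_t+O(1+\sum_t\gamma_t)$.*

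*Proof.* Argue up to the first time at which $I_t/I_{t_0}$ leaves $[1/2,2]$. Put $\nu=\dot\omega_{t+1}/\sigma_t$ and $\chi_t=\zeta_t/\bar\zeta_t$. The recursion gives
$$\sqrt{\sigma_{t+1}}\,\zeta_{t+1}=\sqrt{\sigma_t}\,e^{i\omega_t}\zeta_t+(e^{-i\omega_t}-e^{-i\omega_{t+1}})q_t+f_t.$$
Expanding in $\nu$ yields
$$\frac{\zeta_{t+1}}{e^{i\omega_t}\zeta_t}=1-\frac{i\nu\sigma_t}2-\frac\nu2e^{-3i\omega_t}\bar\chi_t+O\Big(\nu^2+\frac{|f_t|}{\sqrt{I_{t_0}\sigma_t}}\Big). \tag{A.6}$$
In particular,
$$\chi_t=\frac{\chi_{t+1}-\chi_t}{e^{2i\omega_t}-1}+O(\gamma_t/\sigma_t).$$
Summation by parts bounds $|\sum c_t\chi_t|$ by the right side of (A.5), for complex weights as well. Since $2\sigma_tq_t^2/I_t-1=-\operatorname{Re}(e^{2i\omega_t}\chi_t)$, this proves (A.5).

By (A.6), $\log(I_{t+1}/I_t)=-\nu\operatorname{Re}(e^{3i\omega_t}\chi_t)$, up to errors with sum $O(\Theta)$. The same summation by parts, with $c_t=\nu e^{3i\omega_t}$, bounds the sum of the main terms by $O(\Theta)$. Hence $I_t/I_{t_0}$ never leaves $[1/2,2]$.

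If $f=0$, then $\gamma_t\le\Theta\sigma_t$. The argument of $\zeta_t$ therefore advances by $\omega_t+O(\gamma_t)\in(0,\pi)$ at each step, which gives the count. ∎

### A.5 Theorems 2 and 4

#### (i) Case of $m<1$

Here $h\lesssim\varepsilon$ and $\delta\asymp\varepsilon h$. We know that $W\to0$ and $X\to\Phi>1$, where $\Phi=2$ if $m=0$. The recursions for $\dot w$ and $r$ contract at rate $\gtrsim\varepsilon$ and are forced by $O(\delta^2(|W|+o(1)))$. Given a small $\iota>0$, we can therefore choose $T$ so that, at $t_0=t_*+\lfloor T/h\rfloor$,
$$|x-\Phi\delta|+|w|\le\iota\delta,\qquad |\dot w|+r\le\iota\delta h.$$

Put $k=x_{t_0}-\delta\asymp\delta$. Let $\beta_1,\beta_2$ be the roots of $\beta^2-(1+\mu-k)\beta+\mu$, so that $(1-\beta_1)(1-\beta_2)=k$. If they are real, order them so that $\mu\le\beta_2\le\sqrt\mu$. If not, both have modulus $\sqrt\mu$, and $\varepsilon^2\lesssim k$. In both cases,
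$$|\beta_2|\le1-\varepsilon/2,\qquad |\beta_1|\le1-ch,\qquad |1-\beta_1|\lesssim h.$$
The variable $\hat w_t=w_t-\beta_1w_{t-1}$ satisfies
$$\hat w_{t+1}=\beta_2\hat w_t-(x_t-x_{t_0})w_t+O(R_t).$$
Put $N_t=|w_t|+(4|\hat w_t|+r_t)/\varepsilon$. Then $N_{t_0}\lesssim\iota\delta$, $a_t\lesssim N_t$ and $R_t\lesssim N_t^2$. Together with (A.2), this gives
$$N_{t+1}\le(1-ch)N_t+C\big(|x_t-x_{t_0}|+N_t\big)N_t/\varepsilon.$$

While $|x_t-x_{t_0}|+N_t\le\sqrt\iota\,\delta$, the quantity $N_t$ thus contracts by $1-ch/2$ at each step. By (A.2),
$$\sum_{t\ge t_0}|\dot u_t|\lesssim\Big(r_{t_0}+\sum_{t\ge t_0}a_t^2\Big)\Big/\varepsilon\lesssim\iota\delta.$$
The condition therefore persists forever. Hence $\theta_t$ converges to a point of $\Gamma$, and $\Delta/\delta=\Phi+O(\iota)$.

#### (ii) Case of $m=1$

Here $\varepsilon=o(\sqrt\delta)$ and $h\sim\sqrt\delta$. We treat two situations together.

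- **(G)** In the setting of Theorem 2, put $z=x$ and $\alpha=0$.
- **(S)** For system (3) with $\delta/\varepsilon^{4/5}\to b\in(0,\infty)$, use the variables $u,v$ of (3). Then $w=(-1)^t\sqrt2u_0v$ and $x=u_0^2-u^2$. Put $z=2u_0(u_0-u)$ and $\alpha=1/(2u_0^2)\to1/8$. We stop if $z$ reaches a fixed level below $8$.

In both situations,
$$\mathcal Dw=(\delta-x)w+O(R),\qquad \mathcal Dz=(1-\alpha z)w^2+O(R),\qquad x=z-\alpha z^2/2,$$
and $R=0$ in (S). Count time from $t_*$, and define
$$I=I_*\delta^{5/2},\quad d=(I/\varepsilon^2)^{2/3},\quad \bar t=\min(t,1/\varepsilon),\quad \bar x=I^{2/3}\bar t^{4/3},\quad \bar a=\sqrt{\bar x}/\bar t.$$
Then $\bar x\le d$ and $\bar a^2=I/\sqrt{\bar x}$. We have $d\to0$ in (G) and $d\to d(b)$ in (S).

Start at $t_0=\lfloor T/h\rfloor$. Below, $o(1)$ refers to the limit along the sequence followed by $T\to\infty$. We apply Lemma 9 with
$$q_t=\mu^{-t/2}w_t,\qquad 2\sqrt\mu\cos\omega_t=1+\mu+\delta-x_t,\qquad f_t=O(\mu^{-t/2}R_t).$$
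By Lemmas 8 and 1(b), at time $t_0$ we have $I_{t_0}=(1+o(1))I$ and $z\asymp t_0\dot z\asymp\bar x$, with absolute constants.

Assume, up to some time, that
$$1/K\le z_t/\bar x_t\le K,\qquad 1/2\le I_t/I\le2, \tag{A.7}$$
where $K$ is a large absolute constant. We will improve both bounds.

*Size of the oscillation.* Since $x\gg\delta\gg\varepsilon^2$, we have $\sigma^2=(1+o(1))x(1-x/4)$. In both situations it follows that
$$\sigma\asymp\sqrt{\bar x},\qquad \frac{1-\alpha z}{\sigma}=\frac{1+o(1)}{\sqrt x},\qquad a\lesssim\mu^{t/2}\bar a,\qquad |\dot w|\lesssim\mu^{t/2}\sqrt{\bar x}\,\bar a.$$

*Remainder in (G).* Summing (A.2) gives $r\lesssim e^{-\varepsilon t/3}\bar x/\bar t=o(\varepsilon)$, and then $|u|\lesssim\bar x$. Hence
$$R\lesssim e^{-2\varepsilon t/3}\sqrt{\bar x}\,\bar a^2,\qquad \frac{|f|}{\sqrt{I\sigma}}\lesssim e^{-\varepsilon t/7}\bar a,\qquad \sum_te^{-\varepsilon t/7}\bar a\lesssim\sqrt d.$$
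These constants may depend on $T$. This is harmless because $d\to0$ first.

*Conservation.* The equation for $z$ now gives
$$|\dot z|\lesssim e^{-\varepsilon t/2}\bar x/\bar t,\qquad |\dot z_{t+1}-\dot z_t|\lesssim e^{-\varepsilon t/2}\bar x/\bar t^{\,2}. \tag{A.8}$$
The same bounds hold for $x$. They hold for $\omega$ with $\sqrt{\bar x}$ in place of $\bar x$. Therefore $\gamma_t\lesssim e^{-\varepsilon t/7}/\bar t$ and
$$\Theta\lesssim\big(t_0\sqrt{\bar x_{t_0}}\big)^{-1}+o(1)\lesssim T^{-5/3}+o(1).$$
Lemma 9 gives $I_t=(1+o(1))I$.

*Averaging.* Use (A.5) with $c_t=(1-\alpha z_t)I_t/(2\sigma_t)\asymp\bar a^2$. Since $|\dot c_{t+1}|\lesssim c_te^{-\varepsilon t/7}/\bar t$, its right side is $O(\bar a_{t_0}^2/\sqrt{\bar x_{t_0}})=o(\dot z_{t_0})$. Summing the equation for $\mu^{-t}\dot z_{t+1}$ gives
$$\dot z_{t+1}=(1+o(1))\,\mu^t\Big(\dot z_{t_0}+\sum_{j=t_0}^t\frac{I}{2\sqrt{x_j}}\Big)+o(1)\,e^{-\varepsilon t/2}\,\bar x_t/\bar t. \tag{A.9}$$

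Sum (A.9) over $t$ and use $z/2\le x\le z$. This gives $z_t\le C\sqrt K\,\bar x_t$ and $z_t\ge\bar x_t/(C\sqrt K)$, with an absolute $C$. For the lower bound, use $z_{t_0}$ when $t\le2t_0$, and the terms $j\in[\bar t/2,3\bar t/4]$ otherwise. If $K>4C^2$, both parts of (A.7) are improved by a fixed margin. One step changes $z_t$ and $I_t$ by a factor $1+o(1)$, so (A.7) persists.

*Limit.* Consider $z_{\lfloor s/\varepsilon\rfloor}/d$. By (A.8), these functions have subsequential limits. By (A.7), each limit is comparable to $\min(s,1)^{4/3}$. The initial terms in (A.9) contribute $O((\varepsilon t_0)^{1/3})\to0$. Each limit therefore solves (5), with parameter $0$ in (G) and $d(b)$ in (S), and Lemma 1(c) identifies it. Equation (A.9) also gives convergence of the velocities, and (A.8) controls the tail $s\to\infty$.

#### (iii) Conclusion

In (G), we obtain convergence of $\theta_t$ and $\Delta\sim dY_0(\infty)=C_*\delta^{5/3}\varepsilon^{-4/3}$.

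To obtain the stated properties of $\Phi$, take any sequence $\kappa_j>0$ with a limit in $[0,\infty]$. By (i), we can choose $\delta_j\to0$, with $\varepsilon_j=\kappa_j\sqrt{\delta_j}$, so fast that $\delta_j/\varepsilon_j^{4/5}\to0$ and $\Delta_j/\delta_j\sim\Phi(\kappa_j)$. Applying (i) or (ii) to this sequence proves the continuity and both asymptotics of $\Phi$. This completes Theorem 2.

In (S) with $b<b_c$, choose the stopping level between $dY_d(\infty)$ and $8$. It is never reached, so $v_t\to0$ and
$$u_\infty/u_0=1-\alpha z_\infty\to1-dY_d(\infty)/8.$$
If $M\ge\delta^{-8}$, the actual overshoot $u_0^2-2(1+\mu)$ is $(1+o_P(1))\delta$, and (2) holds for it with probability tending to one. This proves Theorem 4. ∎

### A.6 Proposition 3

If the Gram matrix is nonsingular, $\Gamma$ is a manifold near $\theta^*$ and the Hessian is positive definite on its normal spaces. The nonzero Hessian eigenvalues are those of the Gram matrix divided by $n$. By the Perron–Frobenius theorem, the largest is simple and has a unit eigenvector $c$ with positive entries.

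Fix all parameters except the output weights $\mathbf a$. Let $\mathcal K\ne\{0\}$ be the orthogonal complement of the $n$ activity vectors of the last hidden layer. Moving $\mathbf a$ within $\mathbf a+\mathcal K$ leaves all outputs unchanged. For $\mathbf k\in\mathcal K$,
$$\lambda(\mathbf a+\mathbf k)\ge Q(\mathbf k):=\frac1n\Big|\sum_ic_i\nabla_\theta f_{\mathbf a+\mathbf k}(\mathbf x_i)\Big|^2,$$
with equality at $\mathbf k=0$.

The vector inside the norm is affine in $\mathbf k$. Its coordinate for the bias of unit $j$ in the last hidden layer is $(\mathbf a_j+\mathbf k_j)\sum_ic_i\phi'_{ij}$, where $\phi'_{ij}>0$ is the slope of that unit on input $i$. Hence $Q$ is a strictly convex quadratic.

If $g=0$, then $\nabla Q(0)=0$, so $\mathbf a$ is the unique minimizer of $\lambda$ on $\mathbf a+\mathcal K$. Each coset of $\mathcal K$ thus contains at most one such $\mathbf a$. By Fubini's theorem, these parameters form a null set. ∎

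### A.7 Theorem 5 and Corollary 6

We first give the outline. At infinite width, the orbit lies on a one-dimensional unstable curve. Its position on this curve controls how much of the invariant survives the passage through $u=0$. When less than half survives, the orbit reaches the opposite stability threshold with positive speed. A shooting argument then sends some orbits far beyond that threshold, where they blow up.

**Step 1: the unstable curve.** Fix $\mu$ and $\delta$, and let $u_*^2=2(1+\mu)+\delta$. The map (3) on $(u_t,u_{t-1},v_t,v_{t-1})$ fixes $(u_*,u_*,0,0)$, with multipliers $1,\mu,-\mu/\beta,-\beta$ for some $\beta>1$. Its unstable curve has the standard linearizing parametrization $\Xi(\tau)$, with $v$-coordinate $\tau+O(\tau^2)$, such that one step sends $\Xi(\tau)$ to $\Xi(-\beta\tau)$. The symmetry $v\mapsto-v$ sends $\Xi(\tau)$ to $\Xi(-\tau)$.

Let $c_3v_0$, with $c_3>0$, be the coefficient of the unstable mode in the initial condition $(v_0,v_0)$. We claim that
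$$j\to\infty,\quad j|u_0-u_*|\to0,\quad c_3v_0(-\beta)^j\to\tau\ne0\quad\Longrightarrow\quad\text{state at time }j\to\Xi(\tau). \tag{A.10}$$
Indeed, during the initial growth, (A.4) gives $u_t^2-u_*^2=O(v_t^2+|u_0-u_*|)$. Summing this perturbation of the linear recursion for $v$ gives, for large fixed $i$,
$$v_{j-i}=\tau(-\beta)^{-i}\big(1+O(\beta^{-2i})+o(1)\big).$$
Every limit point therefore has a backward orbit with the asymptotics that characterize $\Xi(\tau)$.

The estimates of A.3 and A.5 are uniform in $v_0$. By (A.10), they also hold for the orbits of $\Xi(\tau)$ with small $\tau>0$, which we study from now on.

Put $\delta=b\varepsilon^{4/5}$, $J=I/8$ and $V=\sqrt{\pi J}$. Then $V/\varepsilon=\sqrt{\pi I_*/8}\,b^{5/4}$. Let $K$ be a new large constant. In the remaining steps, $o(1)$ is a quantity made arbitrarily small, uniformly in $\tau$, by taking $b$ large, then $K$ large, then $\varepsilon$ small. In particular, damping is negligible over $O(1/V)$ steps.

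**Step 2: adiabatic motion.** Let $J_t$ be the invariant of Lemma 9 for $q_t=(-1)^t\mu^{-t/2}v_t$, with time counted from $t_*$. Here $f=0$, and
$$2\sqrt\mu\cos\omega=u^2-1-\mu,\qquad 4\mu\sigma^2=\big((1+\sqrt\mu)^2-u^2\big)\big(u^2-(1-\sqrt\mu)^2\big).$$
By A.5(ii), until $u$ reaches $1$ we have $J_t=(1+o(1))J$. Over that period, $(u_t,\dot u_t/\varepsilon)$ approaches $(U,U')$, where $U=2-dY_d/4$ solves
$$U''+U'=-J\varepsilon^{-2}e^{-s}(4-U^2)^{-1/2}.$$
This takes $O(1/V)$ steps. Multiplying by $U'$ and integrating shows that, at $u=1$,
$$\tfrac12\dot u^2+J\arcsin(|u|/2)=\tfrac12V^2+o(V^2).$$

Now consider a later stretch on which $|\dot u|\asymp V$, $J_t\asymp J$ and $|u|\ge K\sqrt V$. Where $u<-1$, require also $\sigma\ge KV^{1/3}$. On such a stretch, $|\dot u_{t+1}-\dot u_t|\lesssim V^2(1+|u|/\sigma)$. We apply Lemma 9, with the weights $c_t=u_tJ_t/(2\sigma_t)$ in (A.5).

- Where $|u|\le1$, we have $\sigma\asymp|u|$. The first and second differences of $\omega$ are $O(V)$ and $O(V^2)$. Thus $\Theta\lesssim K^{-2}$, and the right side of (A.5) is $O(V^{3/2})$.
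- Where $u<-1$, $\sigma^2$ is comparable to $1+\sqrt\mu-|u|$. The differences of $\omega$ are $O(V/\sigma)$ and $O(V^2/\sigma^3)$. Thus $\Theta\lesssim K^{-3}$, and the right side of (A.5) is $O(V^{4/3})$.

Hence $J_t=(1+o(1))J'$, where $J'$ is its value at the start of the stretch. Up to an error $o(V)$ in the velocity, the force $-uv^2$ may be replaced by $-(1+o(1))uJ'/(2\sigma)$. Multiplying by $\dot u$ and summing gives
$$\tfrac12\dot u^2+J'\arcsin(|u|/2)=\text{const}+o(V^2). \tag{A.11}$$
The conditions $|\dot u|\asymp V$ and $J_t\asymp J$ therefore persist as long as (A.11) keeps the speed of order $V$. In particular, the orbit reaches $u=K\sqrt V$ with speed $(1+o(1))V$.

**Step 3: crossing $u=0$.** The region $|u|\le K\sqrt V$ is crossed in $O(K/\sqrt V)$ steps. By Gronwall's inequality, $|v|+|\dot v|/\sqrt V=O_K(V^{3/4})$ there, so the speed changes by only $O_K(V^{3/2})$.

Interpolate linearly in time, and let $t_c$ be the time at which $u=0$. It is continuous in $\tau$. In the variable $\xi=|\dot u_{t_c}|^{1/2}(t-t_c)$, the normalized $v$ converges to a solution of $v''=-\xi^2v$. In terms of Bessel functions, such a solution is a positive multiple of
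$$|\xi|^{1/2}\big(\cos\vartheta\,\mathsf J_{-1/4}(\xi^2/2)+\sin\vartheta\,\operatorname{sgn}(\xi)\,\mathsf J_{1/4}(\xi^2/2)\big).$$
Define $\vartheta(\tau)$ continuously by matching the value and the scaled difference of $v$ at $t_c$.

At infinity, the two Bessel functions have equal amplitudes and phases that differ by $\pi/4$. The limits of the invariant $(v'^2+\xi^2v^2)/|\xi|$ at $\xi=\pm\infty$ are thus proportional to $1\pm\sin(2\vartheta)/\sqrt2$. After the crossing, the invariant is therefore $(\rho+o(1))J$, where
$$\rho=\frac{\sqrt2+\sin2\vartheta}{\sqrt2-\sin2\vartheta}.$$

By Step 1, the orbit of $\Xi(\beta\tau)$ is that of $\Xi(\tau)$, shifted by one step and with $v$ negated. So $\vartheta(\beta\tau)-\vartheta(\tau)$ is a fixed odd multiple of $\pi$. There is consequently a closed interval $\mathcal T$ of parameters on which $\vartheta$, modulo $\pi$, stays in $[-\pi/4,-\pi/12]$ and passes from one end to the other. On $\mathcal T$ we have $0.17<\rho<0.48$. At one endpoint $\rho<0.18$, and at the other $\rho>0.47$.

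**Step 4: the opposite threshold.** Let $\tau\in\mathcal T$. By (A.11), on the side $u<0$,
$$\dot u^2=V^2\Big(1-\frac{2\rho}\pi\arcsin\frac{|u|}2+o(1)\Big).$$
The orbit therefore reaches $\sigma=KV^{1/3}$ near $u=-2$, with speed at least $0.7V$.

From now on, write $w_t=(-1)^tv_t$ and $k_t=u_t^2-2(1+\mu)$, so that $\mathcal Dw=kw$. Let $t_e$ be the first time after the crossing with $k_t>V^{2/3}$. It comes $O_K(V^{-1/3})$ steps later. Over those steps, Gronwall's inequality gives
$$|w|=O_K(V^{5/6}),\qquad |\dot w|=O_K(V^{7/6}),$$
and the speed changes by $O_K(V^{4/3})$. The speed at $t_e$ is thus at least $2V/3$.

Count the sign changes of $w$ up to $t_e$. There are none before $t_*$. The stretches not covered by Lemma 9 have total length $o(1/V)$, and on the others $\sum\gamma_t=O(\log(1/\varepsilon))$. The count is therefore
$$\mathcal N_0+\frac1{\pi V}\int_0^2\frac{2\arccos(u/2)\,du}{\sqrt{1-(2\rho/\pi)\arcsin(u/2)}}+o(1/V),$$
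where $\mathcal N_0$ comes from the side $u>0$ and does not depend on $\tau$. The integral is strictly increasing in $\rho$. Hence *the counts at the two endpoints of $\mathcal T$ differ by more than two*.

**Step 5: shooting.** Say that an orbit *turns* at the first time $t\ge t_e$ with $w_t\dot w_t>0$. Before the turn, $|w|$ is nonincreasing. A sign change of $w$ forces a turn at once, and a zero forces one at the next step.

Put $\Pi_t=-w_{t-1}\dot w_t$, which is nonnegative before the turn. We have the identity
$$k_tw_t^2=\mu\Pi_t-\Pi_{t+1}-\mu\dot w_t^2. \tag{A.12}$$
As long as $k_t>V^{2/3}$, summing it bounds $\sum w_t^2$ before the turn by $O_K(V^{4/3})$. Also $|u|$ is bounded by a constant depending on $b$. The total impulse of the force is thus $o(V)$. By induction, up to and including the turn,
$$u_t\le u_{t_e}-\frac V2\,\frac{1-\mu^{t-t_e}}{\varepsilon},\qquad k_t>V^{2/3}.$$
An orbit that never turns therefore converges to a point $(u_\infty,0)$ with $u_\infty\le-V/(2\varepsilon)\le-20$, for large $b$.

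If $w_j=0$, then $w_{j-1}w_{j+1}<0$. The number of sign changes up to a fixed time $t$ is therefore locally constant in $\tau$ wherever $w_t\ne0$. Moreover, while $k>0$, the cones $\pm\{w>0,\dot w>0\}$ are forward invariant. Consequently, the turning parameters form a relatively open subset of $\mathcal T$, and the count up to the turn is locally constant on it. That count exceeds the one in Step 4 by at most one. So not every $\tau\in\mathcal T$ turns.

If none turned, $w$ would have no zero or sign change from $t_e$ on, and the count of Step 4 would again be locally constant. Thus both kinds of parameters occur, and some non-turning $\tau^*$ is a limit of turning parameters.

**Step 6: blow-up.** Let $(u_\infty,0)$ be the limit of the orbit of $\tau^*$. Choose a time $t_1$ and a neighborhood of $\tau^*$ such that all states at time $t_1$ are as close to this limit as we need.

For these orbits, (A.12) shows that $u$ moves arbitrarily little between $t_1$ and the turn. After the turn, $|w|$ grows by a factor at least $1+k_t\ge300$ per step, as long as $|u|\ge18$. Summing the force along this geometric growth shows that $u$ stays within $10\%$ of $u_\infty$, up to and including the first step with $|w|>1/4$.

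Take a turning $\tau'$ in the neighborhood and a time $t_2>t_1$ at which its $|w|$ exceeds $1/4$. By continuity, some $\tau$ between $\tau^*$ and $\tau'$ has $\max_{t_1\le t\le t_2}|w_t|=1/4$. One step after this maximum is attained, $|v|\ge75$ and $|u|\ge18$. The state then lies in the open set
$$\mathcal U=\{|u_t|>3,\ |v_t|>3,\ |u_t|>|u_{t-1}|/2,\ |v_t|>|v_{t-1}|/2\}.$$
On $\mathcal U$, (3) gives $|u_{t+1}|\ge5|u_t|$ and $|v_{t+1}|\ge5|v_t|$. So $\mathcal U$ is invariant, and the loss tends to infinity.

**Step 7: probability.** Since $\mathcal U$ is open, there is a nondegenerate closed interval $\mathcal T'$ of parameters whose orbits lie in $\mathcal U$ at a common time. Choose $j=j(M)$ with $\beta^j/\sqrt M\in[1,\beta)$. Then $j|u_0-u_*|\to0$ in probability.

Because $\sqrt M\,v_0$ is asymptotically Gaussian, the event $c_3|v_0|\beta^j\in\mathcal T'$ has probability bounded away from zero. By (A.10) and the symmetry $v\mapsto-v$, the loss diverges on this event, outside a set of vanishing probability. This proves Theorem 5 and the upper bound in Corollary 6.

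For the lower bound, fix $b<b_c$. Section A.5 applies to every sequence with $\mu\to1$ and $\delta\le b\varepsilon^{4/5}$. Hence, for $\mu$ close enough to $1$, system (3) converges whenever its actual overshoot $\delta'=u_0^2-2(1+\mu)$ lies in $(0,b\varepsilon^{4/5}]$ and $0<|v_0|/u_0\le\delta'^3$. For each fixed $\delta\in(0,b\varepsilon^{4/5})$, these conditions hold with probability tending to one as $M\to\infty$. ∎
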